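# Limits to counterfactual prediction in semi-parametric Markov models for multi-type point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-parametric Markov point process, an unknown baseline shared by all types absorbs spatial confounding. Under suitable conditions, the remaining parameters can be estimated at rate $n^{-1/2}$ from a window of volume $n$. We ask how well such a model can predict: how many points would there be if the baseline grew by one per cent, or if a type were removed? We consider bounded baselines and spatially constant type effects. Under an explicit non-degeneracy condition, no estimator converges uniformly at any polynomial rate, even if all parameters are known. Suppose also that the counterfactual partition function satisfies a zero-freeness condition, as it does for small baselines. The minimax error per unit volume is then $\exp\{-\Theta(\log n/\log\log n)\}$ for Geyer interaction and $\exp\{-\Theta(\sqrt{\log n})\}$ for Strauss interaction. With a hard core, non-degeneracy rules out uniform consistency. The same results hold, under the corresponding conditions, for the variance of the observed number of points. The upper bounds come from an explicit estimator that does not estimate the baseline.

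## 1 Introduction

Markov point processes are often fitted to locations of firms or trees because they describe a mechanism. A mechanism invites questions about situations that were not observed. How many banks would a country support if demand rose everywhere by one per cent? How abundant would a species be without its competitor? The parameters alone do not answer these questions, since every added or removed point changes the conditions for its neighbours.

Jensen, Coeurjolly and Waagepetersen (2025) multiply the conditional intensities of all types by a common unknown function $\phi$, which we call the baseline. Their conditional pseudo likelihood eliminates $\phi$ and, under their conditions, estimates the remaining parameters at rate $n^{-1/2}$ from a window of volume $n$. They also give a kernel estimator of $\phi$ and note that it is not consistent. A predicted total averages over the whole window, however, so one might expect local errors in $\phi$ to cancel. For Poisson models, prediction at rate $n^{-1/2}$ is indeed possible.

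In this paper we show that interaction changes the answer, and that each of the three interactions specified by Jensen et al. (2025) has its own rate. Our target is the expected number of points per unit volume after the first order terms have been multiplied by given constants. Over all baselines with $0\le\phi\le M$, the minimax absolute error is as follows.

| Interaction | Minimax error |
|---|---|
| None (Poisson) | $O(n^{-1/2})$ |
| Geyer saturation | $\exp\{-\Theta(\log n/\log\log n)\}$ |
| Strauss | $\exp\{-\Theta(\sqrt{\log n})\}$ |
| Strauss hard-core | bounded away from zero |

The lower bounds hold for every $M>0$ under a non-degeneracy condition, which we verify for growth of the baseline and for several other scenarios. The upper bounds for Geyer and Strauss require that the counterfactual model has no phase transition, in the sense of Yang and Lee (1952). This is automatic for small $M$. The error then lies between $(c_1M)^{k_n}$ and $(c_2M)^{k_n}$, where $k_n$ is roughly the largest number of points that can be expected at one spot in the window. Thus accuracy is governed by the size of the largest clump in the pattern.

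The closest earlier results concern independent units. In fixed effects logit models, a conditional likelihood identifies the slopes while average effects are only partially identified (Chernozhukov et al., 2013; Davezies et al., 2021). Our hard-core result is a spatial counterpart. Lower bounds by moment matching were developed by Lepski et al. (1999) and Wu and Yang (2016), among others. Polyanskiy and Wu (2019) characterize the risk for sums of functions of independently observed parameters, and Ali (2026) finds a sharp exponent on the scale $\log n/\log\log n$ for a functional of a Poisson mixture. We borrow the moment matching method. For point processes, Kresin et al. (2026) study causal effects with a parametric space-time conditional intensity.

These results do not cover our problem, in which there is one dependent observation and the target is a non-local, non-linear functional of an arbitrary bounded function. We expand the target in clusters, sum the expansion by the interpolation method of Barvinok (2016) and Patel and Regts (2017), and estimate its terms by a many-point version of the weights of Stoyan and Grabarnik (1991). The main work is to reach clusters of size $(1-\varepsilon)k_n$, without mixing or local stability assumptions on the observed process. To our knowledge, neither upper nor lower bounds were previously available for this problem.

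## 2 Background on multi-type Markov point processes

### 2.1 Semi-parametric models

Let $W_n\subset\mathbb R^d$ be a cube of volume $n$. The letter $y$ denotes a finite set of marked points $(u,i)\in W_n\times\{1,\dots,p\}$, and $x$ denotes a finite set of locations. We write $y\downarrow x$ if $y$ is one of the $p^{|x|}$ markings of $x$, and then put $\phi^y=\phi^x=\prod_{u\in x}\phi(u)$. In sums over $y$, the letter $x$ stands for the locations of $y$.

We observe a point process $Y$ on $W_n$ whose density with respect to the unit rate multi-type Poisson process is proportional to
$$
\phi^y g(y),\qquad g(y)=e^{-H(y)}\prod_{(u,i)\in y}\alpha_i .
$$
The constants $\alpha_i>0$ are type effects. The baseline belongs to the class $\mathcal F_n(M)$ of measurable functions $\phi:W_n\to[0,M]$. We consider three interactions, with ranges $R_{ij}>0$.

- **Strauss:** $H(y)=\sum_{\{(u,i),(v,j)\}\subset y}A_{ij}1(\|u-v\|\le R_{ij})$, where $A_{ij}=A_{ji}\ge0$, $A_{ii}>0$ and $R_{ij}=R_{ji}$.
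- **Strauss hard-core:** the same with any real symmetric $A$, except that $H(y)=\infty$ if two points of types $i,j$ are closer than $\delta_{ij}$. Here $0<\delta_{ij}=\delta_{ji}\le R_{ij}$ for all $i,j$.
- **Geyer:** $H(y)=-\sum_{(u,i)\in y}\sum_j\gamma_{ij}\min\{s_{ij}(u,y),c_{ij}\}$, where $\gamma_{ij}\in\mathbb R$ and $0<c_{ij}<\infty$. Here $s_{ij}(u,y)$ is the number of other type $j$ points within distance $R_{ij}$ of $u$, halved when $i=j$.

The partition function, defined also for bounded complex $\phi$, is
$$
Z(\phi)=\sum_{j\ge0}\frac1{j!}\int_{W_n^j}G(x)\phi^x\,dx,\qquad G(x)=\sum_{y\downarrow x}g(y).
$$

### 2.2 Conditional intensities

For $g(y')>0$ let
$$
\lambda(y,y')=\frac{g(y\cup y')}{g(y')},\qquad \Lambda(x,y')=\sum_{y\downarrow x}\lambda(y,y').
$$
These are conditional intensities with the baseline left out. With $R=2\max R_{ij}$, they depend only on the points of $y'$ within distance $R$ of $x$. In particular, $g$ factorizes over configurations that are more than $R$ apart. If $\nu$ is the number of points of $y'$ within distance $R$ of $x$, there is a constant $B\ge1$ such that
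$$
\lambda(y,y')\le\exp\{B(|y|+\nu)\}. \tag{1}
$$
For Strauss this follows from $A_{ij}\ge0$, and for the hard-core model from a packing bound. For Geyer, $\log g$ is a sum of one bounded term per point, and adding $y$ creates $|y|$ terms and alters at most $\nu$. In that case we even have $|\log\lambda(y,y')|\le B(|y|+\nu)$.

We use (1) because local stability, which Jensen et al. (2025, Section 3.1) state for the multi-type Geyer model, fails when $\gamma_{ij}>0$ for some $i\ne j$. If $y'$ consists of $m$ type $i$ points close to $u$, then $\log\lambda(\{(u,j)\},y')=\gamma_{ij}m\min(1,c_{ij})+O(1)$, which is unbounded. The between-type interaction fitted to their bank data is positive, so this case matters.

The iterated Georgii–Nguyen–Zessin formula (see Møller and Waagepetersen, 2004) gives, for $h\ge0$,
$$
\mathbb E\sum_{y\subset Y,\,|y|=j}h(x,Y\setminus y)=\frac1{j!}\int_{W_n^j}\phi^x\,\mathbb E\{h(x,Y)\Lambda(x,Y)\}\,dx. \tag{2}
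$$

Finally, we partition $\mathbb R^d$ into the *cells* $R(z+[0,1)^d)$, $z\in\mathbb Z^d$. The distance between cells is the maximum norm distance between their indices, and cells at distance one are *adjacent*. Put $\Delta=3^d$. Let $S(x)$ be the set of cells that contain a point of $x$ or are adjacent to such a cell. It has at most $\Delta|x|$ members and covers all locations within distance $R$ of $x$.

## 3 Scenarios and methodology

### 3.1 Means and variances under a scenario

A *scenario* is a vector $\tau\in[0,\infty)^p$. It replaces $\alpha_i$ by $\tau_i\alpha_i$ and leaves the baseline and the interaction unchanged. Growth by one per cent is $\tau=(1.01,\dots,1.01)$, and removal of the second of two types is $\tau=(1,0)$. We write $g^*,G^*,Z^*,Y^*$ for the resulting objects, and enlarge $B$ so that $g^*(y)\le e^{B|y|}$.

With $D=s\,d/ds$ and $r\in\{1,2\}$, the target is
$$
\theta(\phi)=\frac1n D^r\log Z^*(s\phi)\Big|_{s=1}=
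\begin{cases}n^{-1}\,\mathbb E|Y^*|,&r=1,\\ n^{-1}\operatorname{Var}|Y^*|,&r=2.\end{cases}
$$
For $\tau=\mathbf 1=(1,\dots,1)$ and $r=2$, this is the variance of the observed count per unit volume. It is also the marginal effect of $\log\phi$ on the mean intensity. The minimax risk over a class $\mathcal F$ of baselines is
$$
\mathcal R_n(\mathcal F)=\inf_{\hat\theta}\sup_{\phi\in\mathcal F}\mathbb E_\phi|\hat\theta(Y)-\theta(\phi)|,
$$
where the estimator may use the true $g$.

### 3.2 A single site

Fix a smooth probability density $\chi$ supported in a ball that lies inside one cell and has diameter less than all $R_{ij}$ and $\delta_{ij}$. We call the ball a *site*. For $j$ points in a site, $G(x)$ is a constant $G_j$. Define
$$
\zeta(t)=Z(t\chi)=\sum_{j\ge0}\frac{G_jt^j}{j!},\qquad \zeta^*(t)=Z^*(t\chi),\qquad F=\Big(t\frac d{dt}\Big)^r\log\zeta^*,\qquad f=\zeta F.
$$
An isolated site with baseline $t\chi$ contributes $F(t)$ to $n\theta$, and it holds $j$ points with probability $G_jt^j/\{j!\,\zeta(t)\}$. A statistic that vanishes for counts above $k$ therefore has mean $P(t)/\zeta(t)$, with $P$ a polynomial of degree at most $k$. Estimating $F$ thus leads to polynomial approximation of $f$, which is limited by the complex poles of $f$.

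The available degree depends on how rare large counts are. For Strauss let $\kappa=\min_\pi\pi^\top A\pi>0$, the minimum being over probability vectors, and put
$$
\begin{aligned}
\text{Strauss:}\quad&\omega(k)=\kappa k^2/2,& k_n&=\sqrt{2\log n/\kappa},\\
\text{Geyer:}\quad&\omega(k)=k\log k,& k_n&=\log n/\log\log n.
\end{aligned}
$$
For fixed $t>0$, a count of $k$ has probability $e^{-(1+o(1))\omega(k)}$, and $\omega(k_n)\sim\log n$.

### 3.3 A cluster estimator

The Ursell function of the scenario is
$$
U(x)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{x'\in\mathcal P}G^*(x'),
$$
where $\mathcal P$ runs over the partitions of $x$. By the exponential formula (Ruelle, 1969, Chapter 4), for $s$ near zero,
$$
\log Z^*(s\phi)=\sum_{j\ge1}s^jL_j(\phi),\qquad L_j(\phi)=\frac1{j!}\int_{W_n^j}U(x)\phi^x\,dx .
$$

This series need not converge at $s=1$, so we sum it with weights. Let $\Omega\subset\mathbb C$ be a bounded simply connected domain that contains $[0,1]$ and is symmetric about the real axis. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. Put $a=\psi^{-1}(1)\in(0,1)$, write $\psi(z)^j=\sum_m\psi_{jm}z^m$, and define the real numbers
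$$
w_{jk}=\sum_{m=j}^k\psi_{jm}\,D^r\{\psi^{-1}(s)^m\}\Big|_{s=1}.
$$
If $\Omega$ is a disc centred at zero, then $w_{jk}=j^r$ and $1/a$ is its radius.

By (2), the sum of $U(x)/\Lambda(x,Y\setminus y)$ over the $j$-point subsets of $Y$ is unbiased for $L_j(\phi)$. We discard subsets with crowded surroundings, for which $1/\Lambda$ may be too large. Let $I_k(x,y')$ indicate that $y'$ has at most $k/\sqrt{\log k}$ points in each cell of $S(x)$, and at most $k\sqrt{\log k}$ points in these cells together. For the Strauss and Geyer models, the estimator is
$$
\hat\theta_k=\frac1n\sum_{y\subset Y,\ 1\le|y|\le k}w_{|y|k}\,\frac{U(x)\,I_k(x,Y\setminus y)}{\Lambda(x,Y\setminus y)}. \tag{3}
$$
The denominator sums over all markings of $x$, which is possible because the baseline is common to the types. The mixture of types that clumps most easily then determines the available degree. This is the origin of the minimum in $\kappa$.

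## 4 Asymptotic results

The model, the scenario and $r$ are fixed as $n\to\infty$. We use the following conditions, which are discussed at the end of the section.

**C.1** The meromorphic function $f$ has a pole.

**C.2** For a domain $\Omega$ as in Section 3.3, $Z^*(s\phi)\ne0$ for all $s\in\Omega$, all $\phi\in\mathcal F_n(M)$ and all $n$.

For $T>0$ and $\rho>1$, let $E_\rho=\{T(2+z+z^{-1})/4:|z|=\rho\}$, an ellipse with foci $0$ and $T$. Under C.1, let $\rho(T)$ be the least $\rho$ for which $E_\rho$ passes through a pole of $f$. There are no poles in $[0,T]$, so for any pole $t_0$,
$$
1<\rho(T)\le3+4|t_0|/T. \tag{4}
$$

**Theorem 1.**

(i) *Assume C.1 and let $M>0$. For the Strauss and Geyer models,*
$$
\liminf_{n\to\infty}k_n^{-1}\log\mathcal R_n\{\mathcal F_n(M)\}\ge-\log\rho(M/\|\chi\|_\infty).
$$
*For the Strauss hard-core model, $\liminf_n\mathcal R_n\{\mathcal F_n(M)\}>0$.*

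(ii) *Assume C.2 for a Strauss or Geyer model. Let $0<\varepsilon<1$ and $k=\lfloor(1-\varepsilon)k_n\rfloor$. Then*
$$
\sup_{\phi\in\mathcal F_n(M)}\mathbb E_\phi|\hat\theta_k-\theta(\phi)|=O(k^ra^k).
$$

(iii) *Assume C.1 for a Strauss or Geyer model. There are $c_1,c_2,M_0>0$ such that, for every $M\in(0,M_0)$ and all sufficiently large $n$,*
$$
(c_1M)^{k_n}\le\mathcal R_n\{\mathcal F_n(M)\}\le(c_2M)^{k_n}.
$$

Since $k_n=o(\log n)$, part (i) excludes every polynomial rate. It applies in particular to simulation from a model fitted with a kernel estimate of $\phi$, whatever the bandwidth.

The slow rates do not depend on rough or vanishing baselines. Place a translate $\chi_b$ of $\chi$ in every cell that is contained in $W_n$ and has index in $2\mathbb Z^d$, and let
$$
\mathcal V_n(\phi^\circ,T)=\Big\{\phi^\circ+\sum_bt_b\chi_b:\ 0\le t_b\le T\Big\}.
$$
If $\phi^\circ$ is a positive constant and $T$ is small, these baselines are smooth and as close to constant as we please, in any given $C^m$ norm. If $\phi^\circ=0$, they describe isolated villages of unknown sizes.

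**Theorem 2.** *Assume C.1 for a Strauss or Geyer model.*

(i) *There is $M_1>0$ such that, for every $T>0$ and every sequence $\phi_n^\circ\in\mathcal F_n(M_1)$,*
$$
\liminf_{n\to\infty}k_n^{-1}\log\mathcal R_n\{\mathcal V_n(\phi_n^\circ,T)\}>-\infty.
$$

(ii) *For every $T>0$, $\ \lim_{n\to\infty}k_n^{-1}\log\mathcal R_n\{\mathcal V_n(0,T)\}=-\log\rho(T)$.*

Part (ii) concerns independent sites and is of the same kind as the mixture results cited in Section 1. It shows that the constants in $k_n$ and $\rho(T)$ are exact for that class.

The parameters in (3) can be estimated without affecting its rate in probability. Write $g(y)=\exp\{\gamma^\top v(y)\}$, where $\gamma$ collects the $\log\alpha_i$ and the $A_{ij}$ or $\gamma_{ij}$. Ranges and saturation levels are known. One may set $\alpha_p=1$, since moving a constant into $\phi$ does not change $\theta$.

**Proposition 1.** *In the setting of Theorem 1(ii), let $\hat\theta_k(\gamma')$ be (3) computed with parameter $\gamma'$ and the same $k$ and $\Omega$. If $\|\hat\gamma-\gamma\|=O_{\mathbb P}(n^{-c})$ for some $c>0$ along a sequence $\phi_n\in\mathcal F_n(M)$, then $\hat\theta_k(\hat\gamma)-\theta(\phi_n)=O_{\mathbb P}(k^ra^k)$.*

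The proofs are in Sections A–C of the supplementary material below.

We now turn to the conditions. Lemma 2 gives an explicit $M_0$ such that C.2 holds for $M<M_0$, with $a=M/M_0$. For a repulsive pair potential $\varphi$ with $C_\varphi=\int(1-e^{-\varphi})<\infty$ and any $\lambda_0<e/C_\varphi$, Michelen and Perkins (2020, Theorem 5) show that the partition function does not vanish for activity functions with values in a fixed complex neighbourhood of $[0,\lambda_0]$. For the one-type Strauss model, C.2 therefore holds whenever
$$
\tau_1\alpha_1M(1-e^{-A_{11}})\operatorname{vol}\{u:\|u\|\le R_{11}\}<e.
$$

Condition C.1 fails, as it must, for Poisson models. There $\theta$ is a known multiple of $\mathbb E|Y|/n$ and can be estimated at rate $n^{-1/2}$. It also fails for the mean of the observed count, where $f(t)=t\zeta'(t)$. The following cases are verified in Section D.

**Proposition 2.** *Condition C.1 holds in the following cases, for both values of $r$ unless one is specified.*

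(i) *Strauss, when the graph on the types with edges $\{A_{ij}>0\}$ is connected:*

- *all $\tau_i\ge1$ and $\tau\ne\mathbf 1$;*
- *$\tau=\mathbf 1$ and $r=2$;*
- *$p=2$ and $\tau=(1,0)$, for all $\alpha_2$ outside a discrete set depending on the other parameters.*

(ii) *Geyer:*

- *$\tau_1=\dots=\tau_p>1$, provided $\zeta(t)\not\equiv e^{G_1t}$, for which $G_2\ne G_1^2$ suffices;*
- *$p=1$, $\gamma_{11}\ne0$, $\tau=1$ and $r=2$.*

(iii) *Strauss hard-core: $\tau\ne0$, and either $r=2$ or $\sum_i\tau_i\alpha_i\ne\sum_i\alpha_i$.*

## 5 Discussion

Eliminating a confounder from the likelihood does not eliminate it from the predictions of the model. Under C.1, a polynomial rate for counterfactual totals requires more information about the baseline than boundedness, or smoothness at the scale of the interaction. This also applies to the variance of the observed count. There is no conflict with the covariance estimation in Jensen et al. (2025), which concerns a score whose conditional mean is known to be zero.

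Our results are asymptotic and worst-case. For a small baseline, $(c_2M)^{k_n}$ may be small in practice, and we have not studied (3) in finite samples. We have not treated spatially varying covariates. The exact base of the exponential rate over $\mathcal F_n(M)$ remains open, as does the attainable rate when C.2 fails.

## Supplementary material

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $k$, the site, or the baseline within its class, and $o(1)$ terms are uniform in the same sense. We write $N_S$ for the number of points of $Y$ in a set $S$ of cells.

### A Auxiliary results

The first lemma replaces local stability. Its proof is a contraction argument in the style of Dobrushin (1970).

**Lemma 1.** *For $\phi\in\mathcal F_n(M)$, every finite set $S$ of cells, every cell $Q$ and $j\ge1$,*
$$
\mathbb Ee^{BN_S}\le C^{|S|},\qquad\mathbb E\Lambda(x,Y)\le C^{|x|},\qquad\mathbb P(N_Q\ge j)\le C^j/j!.
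$$

*Proof.* Let $\partial S$ be the cells outside $S$ that are adjacent to it, so $|\partial S|\le\Delta|S|$. Given the configuration $y'$ outside $S$, the configuration inside has weight $\phi^y\lambda(y,y')$. The corresponding partition function is at least one, because of the empty configuration. By (1),
$$
\mathbb E(e^{2\Delta BN_S}\mid y')\le\exp\{BN_{\partial S}+pMR^de^{B+2\Delta B}|S|\}.
$$
Let $K=\sup_{S\neq\emptyset}|S|^{-1}\log\mathbb Ee^{BN_S}$. It is finite, since $g(y)\le e^{B|y|}$ and $W_n$ is bounded. Jensen's inequality gives
$$
\mathbb Ee^{BN_S}\le\big(e^{C|S|}\,\mathbb Ee^{BN_{\partial S}}\big)^{1/(2\Delta)}\le e^{(C+K/2)|S|}.
$$
Hence $K\le2C$, which is the first bound. The second follows from $\Lambda(x,Y)\le(pe^B)^{|x|}e^{BN_{S(x)}}$. For the third, apply (2) and the second bound to $\mathbb E\binom{N_Q}{j}$. ∎

The next lemma is a standard polymer estimate (Kotecký and Preiss, 1986; Dobrushin, 1996). Put $\eta=(3\Delta^22^\Delta)^{-1}$ and define $M_0$ by $\exp(pe^BM_0R^d)=1+\eta$. Call a complex function $z$ on finite sets of cells *multiplicative* if $z(\emptyset)=1$ and $z(\Gamma)$ is the product of its values on the connected components of $\Gamma$.

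**Lemma 2.**

(a) *Let $z$ be multiplicative with $|z(\Gamma)|\le\eta^{|\Gamma|}$, and put $\Xi_S=\sum_{\Gamma\subset S}z(\Gamma)$ for finite $S$. Then $\Xi_S\ne0$, and $|\Xi_S/\Xi_{S\setminus Q}-1|\le1/2$ for $Q\in S$.*

(b) *If $\phi$ is complex with $|\phi|\le M_0$, then $Z(\phi)\ne0$ and $|Z(\phi+t\chi_b)/Z(\phi)|\le Ce^{C|t|}$ for all $t\in\mathbb C$. The same holds for $Z^*$.*

*Proof.* (a) Use induction on $|S|$. Splitting off the component containing $Q$ gives
$$
\Xi_S=\Xi_{S\setminus Q}+\sum_{\Gamma\subset S\text{ connected},\ \Gamma\ni Q}z(\Gamma)\,\Xi_{S\setminus\bar\Gamma}, \tag{5}
$$
where $\bar\Gamma=\Gamma\cup\partial\Gamma$ has at most $\Delta|\Gamma|$ cells. By induction, $|\Xi_{S\setminus\bar\Gamma}|\le2^{\Delta|\Gamma|}|\Xi_{S\setminus Q}|$. There are at most $\Delta^{2m}$ connected sets of $m$ cells containing $Q$, since each is the range of a walk of $2(m-1)$ steps from $Q$. The sum in (5) is thus at most $|\Xi_{S\setminus Q}|\sum_{m\ge1}3^{-m}=|\Xi_{S\setminus Q}|/2$ in modulus.

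(b) Let $z(\Gamma)$ be the contribution to $Z(\phi)$ from configurations that occupy exactly the cells $\Gamma$. This function is multiplicative, and $G(x)\le(pe^B)^{|x|}$ gives $|z(\Gamma)|\le\eta^{|\Gamma|}$. So $Z(\phi)=\Xi_S\ne0$, where $S$ is the set of cells meeting $W_n$.

Let $Q$ be the cell of site $b$. Adding $t\chi_b$ changes $z(\Gamma)$ only if $Q\in\Gamma$, and the new value is at most $Ce^{C|t|}\eta^{|\Gamma|}$ in modulus. The terms $\Xi$ on the right of (5) are unchanged. Therefore $|Z(\phi+t\chi_b)|\le Ce^{C|t|}|\Xi_{S\setminus Q}|\le2Ce^{C|t|}|Z(\phi)|$. The proof for $Z^*$ is identical. ∎

The *pattern* of a non-empty $x$ is the family $(j_Q)$ of its cell counts. Its *root* is the lexicographically first occupied cell. A pattern is connected if its occupied cells are. The number of connected patterns with $j$ points and a given root is at most
$$
\sum_{m=1}^j\Delta^{2m}\binom{j-1}{m-1}\le(2\Delta^2)^j. \tag{6}
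$$
Let $V(x)=\prod_Qj_Q!$ if the pattern is connected, and $V(x)=0$ otherwise.

**Lemma 3.** *For $|x|=j$ we have $|U(x)|\le C^jV(x)$. For every cell $Q$,*
$$
\frac1{j!}\int_{\{x:\ |x|=j,\ \operatorname{root}(x)=Q\}}V(x)\,dx\le C^j.
$$

*Proof.* The number $U(x)$ is the coefficient of $\prod_{u\in x}t_u$ in $\log P(t)$, where
$$
P(t)=\sum_{x'\subset x}G^*(x')\prod_{u\in x'}t_u .
$$
If the pattern is disconnected, $P$ is a product of polynomials in disjoint sets of variables, so the coefficient is zero.

Otherwise, consider the polydisc on which $|t_u|\le M_0R^d/j_Q$ for $u\in Q$. Group the terms of $P$ by the set $\Gamma$ of cells that $x'$ occupies. This gives a multiplicative function bounded by
$$
\prod_{Q\in\Gamma}\big\{(1+pe^BM_0R^d/j_Q)^{j_Q}-1\big\}\le\eta^{|\Gamma|}.
$$
By Lemma 2(a), $P$ is a product of at most $j$ analytic ratios, each within $1/2$ of one. Hence $|\log P|\le j$ on the polydisc. Cauchy's estimate and $m^m\le e^mm!$ give
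$$
|U(x)|\le j(M_0R^d)^{-j}\prod_Qj_Q^{j_Q}\le C^jV(x).
$$
The $j$-tuples with a given pattern have measure $j!R^{dj}/\prod_Qj_Q!$. The integral bound now follows from (6). ∎

**Lemma 4.** *Under C.2 we have $|w_{jk}|\le C^j$, and for $\phi\in\mathcal F_n(M)$ and $k\ge1$,*
$$
\Big|\theta(\phi)-\frac1n\sum_{j\le k}w_{jk}L_j(\phi)\Big|\le Ck^ra^k.
$$
*This also holds for $r=0$, with $\theta=n^{-1}\log Z^*(\phi)$.*

*Proof.* The function $n^{-1}\log Z^*\{\psi(z)\phi\}=\sum_{m\ge1}\beta_mz^m$ is analytic on the unit disc. Its real part is at most $K=pe^BM\sup_\Omega|s|$, so Carathéodory's coefficient inequality gives $|\beta_m|\le2K$. Composition of power series gives $\beta_m=n^{-1}\sum_{j\le m}\psi_{jm}L_j$. Moreover,
$$
\theta=\sum_{m\ge1}\beta_m\,D^r\{\psi^{-1}(s)^m\}\big|_{s=1},
$$
and the $m$th derivative factor is $O(m^ra^m)$. The terms with $m\le k$ sum to $n^{-1}\sum_jw_{jk}L_j$, and the remainder is $O(k^ra^k)$. The bound on $w_{jk}$ follows from $|\psi_{jm}|\le\sup_\Omega|s|^j$. ∎

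**Lemma 5.** *For the Strauss and Geyer models, as $k\to\infty$:*

(a) *if $|x|\le k$ and $I_k(x,y')=1$, then $k^k/\Lambda(x,y')\le e^{(1+o(1))\omega(k)}$;*

(b) *for $\phi\in\mathcal F_n(M)$, a given site contains at least $k$ points with probability at most $e^{-(1+o(1))\omega(k)}$.*

*Proof.* For Geyer, the two-sided form of (1) gives $\Lambda(x,y')\ge\exp\{-B(k+k\sqrt{\log k})\}$, which proves (a). Part (b) follows from Lemma 1.

For Strauss, mark the points of $x$ independently according to a minimizer $\pi$ of $\pi^\top A\pi$. The expected value of $H(y)$ is at most $\kappa k^2/2$, so some marking satisfies this bound. Each point of $x$ interacts with at most $\Delta k/\sqrt{\log k}$ points of $y'$. Hence $\Lambda(x,y')\ge\exp\{-\kappa k^2/2-o(k^2)\}$, proving (a).

If $k$ points in one site have type counts $\mathbf k=(k_1,\dots,k_p)^\top$, then
$$
H(y)=\tfrac12\Big(\mathbf k^\top A\mathbf k-\sum_iA_{ii}k_i\Big)\ge\kappa k^2/2-Ck. \tag{7}
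$$
By repulsion, $\Lambda(x,y')\le G_k\le C^ke^{-\kappa k^2/2}$. Part (b) follows by applying (2) to the number of $k$-point subsets in the site. ∎

### B Upper bounds

**Proof of Theorem 1(ii).** The choice of $k$ gives
$$
C^k=n^{o(1)},\qquad e^{(1+o(1))\omega(k)}\le n^{1-\varepsilon+o(1)}. \tag{8}
$$
Write $n\hat\theta_k=\sum_QJ_Q$, where $J_Q$ collects the terms of (3) with root $Q$. There are $O(n)$ relevant cells. Let $J_Q^0$ be the same sum without $I_k$, and let $\bar J_Q$ be the sum of $V(x)/\Lambda(x,Y\setminus y)$ over the same subsets. By (2) and Lemmas 3 and 4,
$$
|J_Q|,\ |J_Q^0|\le C^k\bar J_Q,\qquad\mathbb E\bar J_Q\le C^k. \tag{9}
$$

*Step 1: the discarded terms.* Let $k'=\lfloor k/\sqrt{\log k}\rfloor+1$, so that $\log k'!\sim k\sqrt{\log k}$. For $|x|\le k$, Lemma 1 and Markov's inequality give
$$
\mathbb P\{I_k(x,Y)=0\}\le\Delta k\,\frac{C^{k'}}{k'!}+C^ke^{-k\sqrt{\log k}} .
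$$
By (2) and Lemma 3, for large $n$,
$$
\mathbb E|J_Q-J_Q^0|\le C^k\sup_{|x|\le k}\mathbb P\{I_k(x,Y)=0\}\le e^{-k\sqrt{\log k}/2}. \tag{10}
$$

*Step 2: second moments.* Fix a connected pattern $(j_{Q'})$ with at most $k$ points. If some $y\subset Y$ with this pattern has $I_k(x,Y\setminus y)=1$, then every occupied cell has $N_{Q'}\le2k$. The sum of $V(x)$ over all subsets with this pattern is then
$$
\prod_{Q'}\binom{N_{Q'}}{j_{Q'}}j_{Q'}!\le(2k)^k.
$$
Together with (6), Lemma 5(a) and (8), this gives the deterministic bound $|J_Q|\le n^{1-\varepsilon+o(1)}$. By (9),
$$
\mathbb EJ_Q^2\le n^{1-\varepsilon+o(1)}\,\mathbb E|J_Q|\le n^{1-\varepsilon+o(1)}. \tag{11}
$$

*Step 3: conditional centring.* We use the device of Jensen and Künsch (1994). Let $\Box_Q$ be the union of the cells within distance $k$ of $Q$, and let $\mathcal G_Q$ be generated by the points outside $\Box_Q$. Every $x$ that contributes to $J_Q$ or $J_Q^0$ has $S(x)$ inside $\Box_Q$.

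Removing such a subset from $Y$ does not change a $\mathcal G_Q$-measurable variable. We may therefore include any bounded variable of this kind as a factor in (2), which shows that
$$
\mathbb E(J_Q^0\mid\mathcal G_Q)=\sum_{j\le k}\frac{w_{jk}}{j!}\int_{\{x\in W_n^j:\ \operatorname{root}(x)=Q\}}U(x)\phi^x\,dx.
$$
These constants sum over $Q$ to $\sum_jw_{jk}L_j$. With $\tilde J_Q=J_Q-\mathbb E(J_Q\mid\mathcal G_Q)$, we get
$$
n\hat\theta_k-\sum_{j\le k}w_{jk}L_j=\sum_Q\tilde J_Q+\sum_Q\mathbb E(J_Q-J_Q^0\mid\mathcal G_Q).
$$

By the finite range property, $\tilde J_Q$ depends only on the cells within distance $k+1$ of $Q$. If $Q$ and $Q'$ are more than $2k+1$ apart, then $\tilde J_{Q'}$ is $\mathcal G_Q$-measurable, so $\mathbb E\tilde J_Q\tilde J_{Q'}=0$. By (11),
$$
\mathbb E\Big(\sum_Q\tilde J_Q\Big)^2\le(4k+3)^d\sum_Q\mathbb EJ_Q^2\le n^{2-\varepsilon+o(1)}.
$$
Combining this with (10) and Lemma 4 gives
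$$
\mathbb E|\hat\theta_k-\theta|\le Ck^ra^k+Ce^{-k\sqrt{\log k}/2}+n^{-\varepsilon/2+o(1)}.
$$
The first term dominates, because $k\to\infty$ and $k=o(\log n)$. ∎

**Proof of Proposition 1.** If $|y|\le k$ and $I_k(x,y')=1$, both $\|v(y)\|$ and $\|v(y\cup y')-v(y')\|$ are at most $Ck^2$. Let $\gamma'$ be complex with $\|\gamma'-\gamma\|\le c_0/k^2$, for a small $c_0>0$. Replacing $\gamma$ by $\gamma'$ multiplies each such $g^*(y)$ and $\lambda(y,y')$ by a number within $1/2$ of one. Hence $|\Lambda_{\gamma'}|\ge\Lambda_\gamma/2$.

The proof of Lemma 3 uses only factorization and an exponential bound on $|G^*|$ for subsets of $x$. It therefore applies to $U_{\gamma'}$, with $B+1$ in place of $B$. So $\hat\theta_k(\gamma')$ is analytic on this ball and bounded there by $C^kn^{-1}\sum_Q\bar J_Q$, whose mean is $n^{o(1)}$ by (9).

The estimate $\hat\gamma$ lies in the ball with probability tending to one. The Schwarz lemma on the complex line through $\gamma$ and $\hat\gamma$ then gives $\hat\theta_k(\hat\gamma)-\hat\theta_k(\gamma)=O_{\mathbb P}(n^{-c+o(1)})=o_{\mathbb P}(a^k)$. ∎

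We shall use two theorems of Bernstein (see DeVore and Lorentz, 1993).

- **(B1)** A polynomial of degree at most $k$ that is bounded by one on $[0,T]$ is bounded by $\rho^k$ on and inside $E_\rho$.
- **(B2)** A function analytic on and inside $E_\rho$ is within $O(\rho^{-k})$ of a polynomial of degree at most $k$, uniformly on $[0,T]$.

**Proof of the upper bound in Theorem 2(ii).** Here the site counts $N_b$ are independent and $n\theta=\sum_bF(t_b)$. Let $1<\rho<\rho(T)$ and $k=\lfloor(1-\varepsilon)k_n\rfloor$. By (B2), there is a real polynomial $P(t)=\sum_{j\le k}P_jt^j$ within $C\rho^{-k}$ of $f$ on $[0,T]$. By (B1) and Cauchy's estimate, $|P_j|\le C^k$.

Put $h(j)=j!P_j/G_j$ for $j\le k$, and $h(j)=0$ otherwise. Then $\mathbb Eh(N_b)=P(t_b)/\zeta(t_b)$, which is within $C\rho^{-k}$ of $F(t_b)$. Lemma 5(a) with $y'=\emptyset$ gives
$$
\mathbb Eh(N_b)^2\le\sum_{j\le k}P_j^2T^j\,j!/G_j\le n^{1-\varepsilon+o(1)}.
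$$
Thus $n^{-1}\sum_bh(N_b)$ has risk $O(\rho^{-k})$. Let $\rho\uparrow\rho(T)$ and $\varepsilon\downarrow0$. ∎

### C Lower bounds

Assume C.1. We treat two cases together.

- **Isolated case:** $\phi^\circ=0$, with any $T>0$ and any of the three models. We use all sites, and their number is $m\ge cn$.
- **Background case:** $\phi^\circ\in\mathcal F_n(M_1)$ for Strauss or Geyer, where $M_1\le M_0/4$ is chosen in Step 2. By shrinking the class we may assume $T\|\chi\|_\infty\le M_0/4$. We use $m\ge cn/\ell^d$ sites whose cells are more than $\ell=\lceil(\log n)^2\rceil$ apart, and set $t_b=0$ at the others.

Write $\phi_{\mathbf t}=\phi^\circ+\sum_bt_b\chi_b$ and
$$
\zeta_b(t)=\frac{Z(\phi^\circ+t\chi_b)}{Z(\phi^\circ)},\qquad F_b(t)=n\{\theta(\phi^\circ+t\chi_b)-\theta(\phi^\circ)\},\qquad f_b=\zeta_bF_b.
$$
In the isolated case these are $\zeta$, $F$ and $f$.

*Step 1: the sites decouple.* Uniformly in $\mathbf t\in[0,T]^m$,
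$$
Z(\phi_{\mathbf t})=\{1+o(1)\}Z(\phi^\circ)\prod_b\zeta_b(t_b),\qquad
n\theta(\phi_{\mathbf t})=n\theta(\phi^\circ)+\sum_bF_b(t_b)+o(1). \tag{12}
$$
In the isolated case these are exact identities. In the background case, a connected pattern with at most $\ell$ points meets at most one of the chosen sites. By Lemma 3, for $j\le\ell$,
$$
L_j(\phi_{\mathbf t})-L_j(\phi^\circ)=\sum_b\{L_j(\phi^\circ+t_b\chi_b)-L_j(\phi^\circ)\}.
$$
All these baselines are at most $M_0/2$. By Lemma 2(b), Lemma 4 applies with $\Omega$ the disc of radius two. Truncating at degree $\ell$ causes a total error $O(mn\ell^22^{-\ell})=o(1)$, which proves the second relation. The same argument with $r=0$ and $\tau=\mathbf 1$ proves the first.

*Step 2: polynomial approximation of $f_b$.* Let $e_{bk}$ be the uniform distance on $[0,T]$ from $f_b$ to the polynomials of degree at most $k$. We show that there is $\rho>1$ with
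$$
e_{bk}\ge c\rho^{-k}\quad\text{for all }k, \tag{13}
$$
and that in the isolated case every $\rho>\rho(T)$ has this property.

Define
$$
\xi_b(s,t)=Z^*(s\phi^\circ+t\chi_b)/Z^*(s\phi^\circ).
$$
By Lemma 2(b), this is analytic for $|s|<M_0/M_1$ and $t\in\mathbb C$. It is bounded there by $Ce^{C|t|}$, with $C$ independent of $M_1$. Since $\xi_b(0,t)=\zeta^*(t)$, the Schwarz lemma gives
$$
|\xi_b(s,t)-\zeta^*(t)|\le CM_1e^{C|t|}\qquad(|s|\le2).
$$
The same bound holds for $|\zeta_b(t)-\zeta(t)|$.

Now $F_b(t)=D^r\log\xi_b(s,st)|_{s=1}$. Hence $f_b=\mathcal N_b/\mathcal D_b$, where $\mathcal D_b=\xi_b(1,\cdot)^r$ and $\mathcal N_b$ is a fixed polynomial in $t$, $\zeta_b(t)$ and the derivatives of $\xi_b$ at $(1,t)$ of order at most $r$. Both functions are entire. By Cauchy's estimates, on each compact set they are uniformly bounded and within $O(M_1)$ of their values for $\phi^\circ=0$. On $[0,T]$ we have $\mathcal D_b\ge1$ and $\zeta_b\ge1$, so $f_b$ and $F_b$ are uniformly bounded there.

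Let $t_0$ be a pole of $f$, of order $q$. Take a circle $\mathcal C$ around $t_0$ with no other zero of $\zeta^*$ on or inside it. Then $\oint_{\mathcal C}(t-t_0)^{q-1}f(t)\,dt\ne0$. We can therefore choose $M_1$, independently of $T$, so that
$$
\min_{\mathcal C}|\mathcal D_b|\ge c,\qquad\Big|\oint_{\mathcal C}(t-t_0)^{q-1}f_b(t)\,dt\Big|\ge c.
$$
Subtracting a polynomial $P$ from $f_b$ does not change the integral. It follows that $\max_{\mathcal C}|\mathcal N_b-\mathcal D_bP|\ge c$ for every polynomial $P$.

Choose $\rho_0$ so that $E_{\rho_0}$ encloses $\mathcal C$, and let $\rho_1>\rho_0$. Let $P$ attain $e_{bk}$, so that $|P|\le C$ on $[0,T]$. The maximum modulus of the entire function $\mathcal N_b-\mathcal D_bP$ is

- at most $Ce_{bk}$ on $[0,T]$;
- at least $c$ on $E_{\rho_0}$, by the maximum principle;
- at most $C\rho_1^k$ on $E_{\rho_1}$, by (B1).

Substitute $t=T(2+z+z^{-1})/4$ and apply Hadamard's three circles theorem. With $\vartheta=\log\rho_0/\log\rho_1$, it gives
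$$
c\le(Ce_{bk})^{1-\vartheta}(C\rho_1^k)^\vartheta .
$$
This is (13) with $\rho=\rho_0^{1/(1-\vartheta)}$. In the isolated case $f_b=f$, so $t_0$ may be taken on $E_{\rho(T)}$ and $\mathcal C$ arbitrarily small. Taking $\rho_1$ large then brings $\rho$ arbitrarily close to $\rho(T)$.

*Step 3: two priors.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma_b$ on $[0,T]$, of total variation one, that annihilates polynomials of degree at most $k$ and has $\int f_b\,d\sigma_b=e_{bk}$. Its positive and negative parts $\sigma_b^\pm$ each have mass $1/2$. Define probability measures
$$
d\pi_b^\pm=\zeta_b\,d\sigma_b^\pm/\mu_b^\pm,\qquad\mu_b^\pm=\int\zeta_b\,d\sigma_b^\pm\in[1/2,C].
$$
Since $|\zeta_b(t)|\le Ce^{C|t|}$, the Taylor polynomial of degree $k$ approximates $\zeta_b$ on $[0,T]$ within $C^k/k!$. Thus $|\mu_b^+-\mu_b^-|\le C^k/k!$. By (13), there is a constant $k_0\ge1$ such that, for $k\ge k_0$,
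$$
\int F_b\,d\pi_b^+-\int F_b\,d\pi_b^-=\frac{e_{bk}}{\mu_b^+}+\Big(\frac1{\mu_b^+}-\frac1{\mu_b^-}\Big)\int f_b\,d\sigma_b^-\ge c\rho^{-k}. \tag{14}
$$
Let $\mathbb P^\pm$ be the law of $Y$ when $\mathbf t$ is drawn from $\prod_b\pi_b^\pm$.

*Step 4: the mixtures are indistinguishable.* Take $k=\lceil(1+\varepsilon)k_n\rceil$ for Strauss and Geyer, and $k=k_0$ for the hard-core model. Let $\mathcal A$ be the event that each chosen site has at most $k$ points. For Strauss and Geyer, Lemma 5(b) gives $\mathbb P^\pm(\mathcal A^c)\le n^{-\varepsilon+o(1)}$. With a hard core, $\mathbb P^\pm(\mathcal A^c)=0$.

By (12), the densities of $\mathbb P^\pm$ are, uniformly in $y$,
$$
\{1+o(1)\}\,\frac{e^{pn}g(y)}{Z(\phi^\circ)\prod_b\mu_b^\pm}\int\phi_{\mathbf t}^y\,\prod_b\sigma_b^\pm(dt_b).
$$
For $y\in\mathcal A$, the integrand is a polynomial of degree at most $k$ in each $t_b$, so the integral is the same for both signs. On $\mathcal A$, the two densities are therefore proportional up to a factor $1+o(1)$. Both give $\mathcal A$ probability tending to one, so the constant of proportionality tends to one. Hence the total variation distance between $\mathbb P^+$ and $\mathbb P^-$ tends to zero.

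*Step 5: conclusion.* By (14), the means of $\sum_bF_b(t_b)$ under the two priors differ by some $d_n\ge cm\rho^{-k}$. Its variance is $O(m)$ under either prior. We have $\sqrt m=o(d_n)$, since $m=n^{1-o(1)}$ and $\rho^k=n^{o(1)}$. By (12) and Chebyshev's inequality, $n\theta(\phi_{\mathbf t})$ lies, with probability tending to one, within $d_n/4$ of one of two centres that are $d_n$ apart, according to the prior.

An estimator with error less than $d_n/(4n)$ would then identify the prior. By Step 4, every estimator must have error at least $d_n/(4n)$ with probability at least $1/2-o(1)$, for some $\mathbf t$. Therefore, for large $n$,
$$
\mathcal R_n\{\mathcal V_n(\phi^\circ,T)\}\ge c\,(m/n)\,\rho^{-k}. \tag{15}
$$

In the background case, $\log(n/m)=O(\log\log n)=o(k_n)$, so (15) proves Theorem 2(i).

In the isolated case, $m/n\ge c$. For the hard-core model $k$ is fixed, so the risk is bounded away from zero. For Strauss and Geyer, letting $\rho\downarrow\rho(T)$ and $\varepsilon\downarrow0$ completes Theorem 2(ii). Theorem 1(i) follows because $\mathcal V_n(0,M/\|\chi\|_\infty)\subset\mathcal F_n(M)$.

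Finally, let $M<M_0$. By Lemma 2(b), C.2 holds for the disc of radius $M_0/M$. Theorem 1(ii), with $\varepsilon$ small, gives the upper bound in Theorem 1(iii) with $c_2=2/M_0$. Theorem 1(i) and (4) give the lower bound with $c_1=(6M_0+8|t_0|\,\|\chi\|_\infty)^{-1}$, for any fixed pole $t_0$. ∎

### D Proof of Proposition 2

The function $F$ has a pole of order exactly $r$ at each zero of $\zeta^*$. Thus C.1 holds if and only if $\zeta$ vanishes to order less than $r$ at some zero of $\zeta^*$.

**(i)** For $\mathbf m\in\mathbb C^p$ define the entire function
$$
h(\mathbf m)=\sum_{\mathbf k}e^{-H(\mathbf k)}\prod_i\frac{(-m_i)^{k_i}}{k_i!},
$$
where $H(\mathbf k)$ is the energy in (7). Then $\zeta(-t)=h(t\alpha)$ and
$$
\partial_ih(\mathbf m)=-h(q_i\mathbf m),\qquad q_i\mathbf m=(e^{-A_{ij}}m_j)_{j=1}^p. \tag{16}
$$

The function $h_1(m)=h(m,0,\dots,0)$ is not positive on all of $[0,\infty)$. Otherwise it would be decreasing, and with $q=e^{-A_{11}}<1$,
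$$
h_1(m)-h_1(m/q)=\int_m^{m/q}h_1(qs)\,ds\ge m(q^{-1}-1)h_1(m).
$$
This makes $h_1(m/q)$ negative for large $m$, a contradiction.

For $\beta\in(0,\infty)^p$, the number $t(\beta)=\sup\{t:h>0\text{ on the box }[0,t\beta]\}$ is therefore positive and finite. Put $\mathbf m^0=t(\beta)\beta$. On $[0,\mathbf m^0]$, the function $h$ is non-negative, has a zero, and by (16) is non-increasing in each coordinate. Hence $h(\mathbf m^0)=0$.

We claim that this is the only zero in the box. Otherwise, choose a zero $\mathbf m$ for which the set $I(\mathbf m)=\{i:m_i<m_i^0\}$ is non-empty and maximal. Then $h$ vanishes on $[\mathbf m,\mathbf m^0]$, so (16) gives $h(q_i\mathbf m)=0$ for $i\in I(\mathbf m)$. But $I(q_i\mathbf m)$ contains $I(\mathbf m)\cup\{j:A_{ij}>0\}$. Maximality and connectedness force $I(\mathbf m)$ to contain all types. So $h$ vanishes on a non-empty open subset of $\mathbb R^p$, which contradicts $h(0)=1$.

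The three cases follow from this claim.

- Let $\beta=(\tau_i\alpha_i)\ge\alpha$ with $\beta\ne\alpha$. Then $t(\beta)<t(\alpha)$, since otherwise $t(\alpha)\alpha$ would be a second zero in $[0,t(\beta)\beta]$. So $-t(\beta)$ is a zero of $\zeta^*$ but not of $\zeta$.
- For $\beta=\alpha$, we have $\zeta'\{-t(\alpha)\}=\sum_i\alpha_ih(q_i\mathbf m^0)>0$. So $\zeta$ has a simple zero, which gives C.1 for $\tau=\mathbf 1$ and $r=2$.
- For $p=2$ and $\tau=(1,0)$, let $-t_1$ be the negative zero of $\zeta^*$ nearest to the origin. Then $\zeta(-t_1)=h(t_1\alpha_1,t_1\alpha_2)$ is entire in $\alpha_2$. Its derivative at $\alpha_2=0$ is $-t_1h_1(e^{-A_{12}}t_1\alpha_1)\ne0$, so its zeros are discrete.

**(ii)** The function $\zeta$ has exponential type. By Hadamard's factorization theorem, it has a zero unless $\zeta(t)=e^{G_1t}$. Let $t_0$ be a zero of least modulus. Then $t_0/\tau_1$ is a zero of $\zeta^*(t)=\zeta(\tau_1t)$ but not of $\zeta$.

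For $p=1$ we have $G_j=\beta^j$ for all large $j$, where $\beta=\alpha_1e^{\gamma_{11}c_{11}}\ne G_1$. So $\zeta(t)=e^{\beta t}+P(t)$ for a non-zero polynomial $P$. This is not a polynomial times a single exponential, so by Hadamard's theorem it has infinitely many zeros. Every multiple zero is a root of the non-zero polynomial $P'-\beta P$. Hence some zero is simple.

**(iii)** Here $\zeta(t)=1+t\sum_i\alpha_i$ and $\zeta^*(t)=1+t\sum_i\tau_i\alpha_i$, and the claim is immediate. ∎
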